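# Recall Without Retrieval: The Exact Capacity of Measure-Theoretic Associative Memory with Noisy Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

In the measure-theoretic associative memory of Kawata and Suzuki, a context is a mixture of documents, each token carries the exact key of its document, and attention recalls a document by selecting its tokens. We determine the capacity of such a memory when the keys are noisy and the context is finite. There are $e^{Rd}$ documents with random $d$-bit keys and about $e^{\tau d}$ tokens per document. Each token's copy of the key passes through a symmetric channel, such as bit flips, erasures or Gaussian noise. We find an explicit threshold $\tau^\star(R)$, finite for every $R<\log 2$. Above it, one softmax layer with $O(d)$ heads recovers the queried content distribution with exponentially small error. Below it, the context holds exponentially little information about that distribution, even for a decoder that knows every key. Past an explicit rate, selection is exponentially suboptimal: there is a phase in which the Transformer recalls a document although no procedure can point to one of its tokens.

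## 1 Introduction

Attention is usually explained as a look-up. A query is compared with the keys in the context, the softmax concentrates on the best matches, and their values are returned (Vaswani et al., 2017; Ramsauer et al., 2021).

Kawata and Suzuki (2026) extended this picture from vectors to distributions. Their context is a mixture $I^{-1}\sum_i\delta_{v_i}\otimes\mu_i$ of documents with keys $v_i$ and content distributions $\mu_i$. Given one key, a Transformer isolates the matching component and predicts a functional of it. They find the statistical rate for learning that functional, and attribute the success of softmax to its nearly one-hot weights.

Recall is easy in that model because the context is infinite and every token names its document exactly. Recalling a measure then amounts to retrieving its tokens. If a token is only weak evidence of its origin and there are many documents, a typical token cannot be attributed to any of them. The mixture as a whole may still determine each document. This raises the question of capacity.

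> **Q.** *How many measure-valued memories can be recalled from a finite context with noisy keys, and does softmax attention reach this limit?*

**Recall with noisy keys (informal).** We replace $\delta_{v_i}$ by the law of a noisy copy of $v_i$ and draw finitely many tokens from the mixture. A memory can then be read in two ways:

- *Selection* waits for rare tokens whose key is clean enough to identify their document.
- *Cancellation* gives the tokens signed weights, chosen so that the other documents average to zero.

Selection is optimal at low loads. At higher loads cancellation needs exponentially fewer tokens, and it can succeed where selection fails at every context length we consider.

**Contributions.**

1. **Exact capacity.** We give a single-letter formula for the exponent of the number of tokens needed per document, for every binary-input symmetric channel. One attention layer attains it (Theorem 1), and no decoder can improve it (Theorem 2).
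2. **Recall without retrieval.** We also find the exact threshold for selection. It is strictly larger beyond an explicit rate (Theorem 3).
3. **Learning.** Above the threshold, the learning rate of Kawata and Suzuki survives the key noise. Below it, training cannot help (Corollary 1). The same threshold gives the sample-complexity exponent for recovering the keys from unlabeled tokens above Shannon capacity (Theorem 4).

Section 2 discusses earlier work, Section 3 defines the model, and Section 4 states the results. Section 5 lists limitations. All proofs are in the appendices.

## 2 Related Work

**Associative Memory and Recall.** Capacity has been a central question since Hopfield (1982). Exponential interactions store exponentially many patterns (Demircigil et al., 2017; Ramsauer et al., 2021; Lucibello and Mézard, 2024). Agliari et al. (2022) study networks that store noisy examples of the patterns. Closest to our data model, Alemanno (2026) analyzes attention over noisy examples in the exponential Hopfield network, including the condensation of its weights. These works study particular retrieval rules. Our limit applies to all decoders.

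**Transformers on Measures and Mixtures.** We use the measure-theoretic attention of Furuya et al. (2025) and the task of Kawata and Suzuki (2026). Gabet et al. (2026) describe softmax attention on Gaussian mixtures as a gate over components. Truong (2026) connects attention with sparse-signal detection. The idea of subtracting attention maps to remove irrelevant context appears in the Differential Transformer (Ye et al., 2025).

**Sparse Mixtures and Soft Covering.** If the other documents formed a known background, recall would resemble sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004). Up to the rate $R_2$ defined below, our threshold has the form of that boundary and equals the soft-covering exponent (Hayashi, 2011; Bastani Parizi et al., 2017). We use Hayashi's argument for that part of the lower bound. Beyond $R_2$ the randomness of the background is the main obstacle, and the soft-covering exponent is no longer the answer.

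**Learning Large Mixtures.** Romanov et al. (2022) show that learning a Gaussian mixture with random spherical centers becomes harder than labeled learning exactly at Shannon capacity. Population recovery asks for a worst-case distribution on the hypercube from noisy samples (Wigderson and Yehudayoff, 2012; Lovett and Zhang, 2015; De et al., 2016; Polyanskiy et al., 2017). Signed kernels that invert the noise are standard there, and De et al. obtain bounds polynomial in the support size. To our knowledge, the exact exponent for exponentially many random components was not known.

## 3 Problem Setting

**Notations.** Logarithms are natural. $H_b$ is the binary entropy, and $H_b^{-1}$ takes values in $[0,1/2]$. We write $\mathrm{MI}$ for mutual information, $\odot$ for the coordinatewise product, $\mathbf 1$ for the all-ones vector, and $u^S=\prod_{l\in S}u_l$. The letter $c$ denotes a positive constant that does not depend on $d$ and may change between occurrences. All statements are for sufficiently large $d$.

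**Definition 1 (Noisy mixture context).** Fix $R\in(0,\log2)$ and $\tau>0$, and put
$$I=\lceil e^{Rd}\rceil,\qquad m=\lceil e^{\tau d}\rceil,\qquad N=mI .$$

1. *Documents.* The keys $v_1,\dots,v_I$ are i.i.d. uniform on $\{\pm1\}^d$. Independently of them, the contents $\mu_1,\dots,\mu_I$ are i.i.d. from an arbitrary prior on a class $\mathcal M$.
2. *Context.* Let $\kappa_v$ be the law of a noisy copy of $v$. The context $X=(u_t,z_t)_{t\le N}$ consists of $N$ i.i.d. tokens from
$$\nu=\frac1I\sum_{i=1}^I\kappa_{v_i}\otimes\mu_i .$$
3. *Query.* The query is the key of one document. By symmetry we take $q=v_1$.

**Statistical Estimation Problem.** *Recall* means estimating the density of $\mu_1$ from $(X,q)$. *Recall-and-predict* means predicting $\tilde F^\star(\mu_1)$ for an unknown functional $\tilde F^\star$. For this task the learner has $n$ independent copies of $(X,q,y)$, where $y=\tilde F^\star(\mu_1)+\xi$ and $\xi$ is independent centered Gaussian noise. The risk is the mean squared error on a new context.

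### 3.1 Assumptions and technical settings

**Assumption 1 (Symmetric key noise).** $Q$ is a symmetric probability measure on $[-1,1]$ with $\lambda:=\int u^2\,dQ\in(0,1)$. The law $\kappa_v$ has density
$$L_v(u)=\prod_{l=1}^d(1+v_lu_l)$$
with respect to $Q^{\otimes d}$.

We write $\mathbb E_Q$ for expectation under $Q$ or $Q^{\otimes d}$, and $\mathbb E_v$ for expectation over a uniform key. Every binary-input memoryless symmetric channel takes this form once each output is replaced by the posterior mean of its input bit. That replacement loses no information.

**Example 1.**

- If bits are flipped with probability $(1-r)/2$, then $Q$ is uniform on $\{\pm r\}$ and $\lambda=r^2$.
- If bits are erased with probability $1-\lambda$, then $Q=(1-\lambda)\delta_0+\frac\lambda2(\delta_1+\delta_{-1})$.
- If the token shows $x\sim\mathcal N(v,\sigma^2\mathrm{Id})$, then $u_l=\tanh(x_l/\sigma^2)$.

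**Assumption 2 (Smooth, overlapping contents).** Let $\rho$ be a probability measure on a compact Euclidean set, and let $(e_j)_{j\ge1}$ be an orthonormal basis of $L^2(\rho)$ of continuous functions with $|e_j|\le B$. Every $\mu\in\mathcal M$ has a density $p=\sum_jb_j(\mu)e_j$ with
$$1/B\le p\le B,\qquad \sum_{j>J}b_j(\mu)^2\le B\,e^{-J^\alpha/B}\quad(J\ge0).$$
Here $B\ge1$ and $\alpha>0$ are fixed, and $p_i$ denotes the density of $\mu_i$.

The tail condition holds on an RKHS ball with Mercer eigenvalues $e^{-cj^\alpha}$, which is the regime of Kawata and Suzuki. The two-sided bound is an addition. It prevents the content of a token from revealing its document.

### 3.2 Student Model: Measure-Theoretic Transformers

**Definition 2 (One-layer Transformer).** A ReLU network maps each token $y$ to vectors $\mathsf q_a(y),\mathsf k_a(y),\mathsf v_a(y)$ for the heads $a=1,\dots,H$. Head $a$ returns
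$$\frac{\int e^{\langle \mathsf q_a(q),\mathsf k_a(y)\rangle}\,\mathsf v_a(y)\,d\hat\nu(y)}{\int e^{\langle \mathsf q_a(q),\mathsf k_a(y)\rangle}\,d\hat\nu(y)} ,$$
and a second ReLU network reads the head outputs. The measure $\hat\nu$ is the empirical measure of the tokens. As in ordinary self-attention, it includes the query token, which is marked by a flag.

The weights may depend on $Q,R,\tau,d$ and $\mathcal M$. They do not depend on the stored keys or contents.

## 4 Main Results

Define, for $s\ge0$,
$$\psi_0(s)=\log\mathbb E_Q(1+u)^{1+s},\qquad 
\psi(s)=\begin{cases}\psi_0(s),&s\le1,\\[2pt] s\log\big(1+\lambda^{1/s}\big),&s\ge1.\end{cases}$$
The two expressions agree at $s=1$. The thresholds for recall and for selection are
$$\boxed{\ \tau^\star(R)=\sup_{s\ge0}\{sR-\psi(s)\}\ }\qquad\qquad \tau_{\rm sel}(R)=\sup_{s\ge0}\{sR-\psi_0(s)\}.$$
Let $C=\psi_0'(0)$, which is the Shannon capacity of the key channel. Let $R_1=\psi_0'(1)$ and $R_2=H_b\big(\lambda/(1+\lambda)\big)$. By Lemma 1 there are four phases.

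| Load | $\tau^\star(R)$ | Limiting factor |
|---|---|---|
| $R\le C$ | $0$ | none: typical tokens are attributable |
| $C\le R\le R_1$ | $\tau_{\rm sel}(R)$ | scarcity of attributable tokens |
| $R_1\le R\le R_2$ | $R-\log(1+\lambda)$ | sampling noise |
| $R_2\le R<\log2$ | $H_b^{-1}(R)\log(1/\lambda)$ | interference between documents |

### 4.1 Estimation error of measure-theoretic Transformers

**Theorem 1 (Recall above the threshold).** *If $\tau>\tau^\star(R)$, a one-layer Transformer with $O(d)$ heads and key dimension $d+1$ outputs coefficients $\hat b_1,\dots,\hat b_J$, with $J=O(d^{1/\alpha})$, such that*
$$\mathbb E\Big\|\sum_{j\le J}\hat b_je_j-p_1\Big\|_{L^2(\rho)}^2\le e^{-cd}.$$
*The bound holds uniformly over all fixed contents $\mu_1,\dots,\mu_I\in\mathcal M$.*

Since $\tau^\star(R)<\frac12\log(1/\lambda)$, about $\lambda^{-d/2}$ tokens per document suffice at every rate below $\log 2$, however small the Shannon capacity is. Above $\log 2$, exponentially many documents share each key.

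**Informal interpretation: effective dimension.** The channel damps the Fourier mode $S$ of the key distribution by $\lambda^{|S|/2}$. The documents put a signal of size $I^{-1/2}$ into each mode, and sampling adds noise of size $N^{-1/2}$. Mode $S$ is therefore visible when $m\lambda^{|S|}\ge1$, and the effective number of visible modes is
$$\mathcal N(m)=\sum_{S\subseteq[d]}\min\{1,\,m\lambda^{|S|}\}.$$
For $R\ge R_1$, the threshold is the point where $\mathcal N(m)$ and $I$ have the same exponent. Each memory needs one visible mode.

**Mechanism: heads that cancel one another.** For $q\in\{\pm1\}^d$, the function $\prod_l(1+\zeta q_lu_l)$ is a softmax kernel. It is also a polynomial of degree $d$ in $\zeta$. Using $d+1$ heads with different values of $\zeta$, the model extracts its $k$-th coefficient $\sum_{|S|=k}q^Su^S$. This signed kernel has mean zero on unrelated documents. It pools $\binom dk>I$ modes, although the layer has only polynomial width.

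### 4.2 Minimax Optimality (the Lower Bound)

**Theorem 2 (No recall below the threshold).** *If $\tau<\tau^\star(R)$, then for every prior on $\mathcal M$,*
$$\mathrm{MI}(\mu_1;\,X,v_1,\dots,v_I)\le e^{-cd}\qquad\text{and}\qquad \mathrm{MI}(v_1;X)\le e^{-cd}.$$

**Optimality of Transformers.** The network of Theorem 1 has one layer and knows only the query. Theorem 2 allows unlimited computation and reveals all keys. Neither depth nor knowledge of the other keys can therefore improve the threshold.

**Corollary 1 (Recall-and-predict).** *Let $\tilde F^\star:\mathcal M\to[-1,1]$ be $1$-Lipschitz for the $L^2(\rho)$ distance between densities.*

1. *If $\tau>\tau^\star(R)$, fix the attention layer of Theorem 1 and fit the last layer of a suitable ReLU read-out by least squares. After truncation to $[-1,1]$, the risk is*
$$O\Big(\exp\big(-c(\log n)^{\alpha/(\alpha+1)}\big)+e^{-cd}\Big).$$
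2. *If $\tau<\tau^\star(R)$, every predictor has risk at least $\operatorname{Var}\tilde F^\star(\mu_1)-e^{-cd}$, for every $n$.*

The first term in part 1 is the rate that Kawata and Suzuki obtain with exact keys and infinite contexts.

### 4.3 Recall without retrieval

A *selection rule* assigns nonnegative weights with sum one to the $N$ tokens. The weights may depend on the context, on all keys and on all content distributions. This covers every attention pattern in every layer of any Transformer. Let $R_\infty=\log(1+\operatorname{ess\,sup}_Qu)$, so that $\tau_{\rm sel}=\infty$ beyond $R_\infty$.

**Theorem 3 (Threshold for selection).** *If $\tau<\tau_{\rm sel}(R)$, every selection rule puts expected weight at most $e^{-cd}$ on the tokens drawn from document 1. If $R<R_\infty$ and $\tau>\tau_{\rm sel}(R)$, some rule puts expected weight $1-o(1)$ on them. Moreover,*
$$\tau^\star(R)<\tau_{\rm sel}(R)\quad\text{if and only if}\quad R>R_1 .$$

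When $\tau^\star<\tau<\tau_{\rm sel}$, the Transformer recovers $\mu_1$ almost exactly, while any attempt to name a token of document 1 fails with probability $1-e^{-cd}$. In this phase, recall of a measure cannot be reduced to retrieval of its tokens.

For example, suppose 40% of the key bits are flipped, so $r=0.2$. Then $C\approx0.020$, $R_1\approx0.058$ and $R_2\approx0.163$. At $R=0.15$, recall needs $\tau>0.111$ and selection needs $\tau>0.265$. Selection is impossible beyond $R_\infty\approx0.182$, while recall continues up to $\log2\approx0.693$.

For bit flips and $R>R_1$, our heads are ordinary dot-product heads with different temperatures. Within that family, order $d$ heads are needed at high loads.

**Proposition 1 (Few heads leave interference).** *Consider bit flips, and let $R>\log\frac{(1+r)^2}{1+r^2}$. With probability $1-o(1)$ over the keys, every kernel $g(u)=\sum_{a\le H}c_a\exp(\beta_a\sum_lu_l)$ with $H\le cd$ satisfies*
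$$\sum_{i\ge2}\phi(q\odot v_i)^2\ge e^{cd}\,\phi(\mathbf 1)^2,\qquad\text{where }\ \phi(v)=\mathbb E_Q[gL_v].$$

Here $\phi(q\odot v_i)$ is the weight that the read-out gives to document $i$ in an infinite context.

### 4.4 Recovering the keys without a query

**Theorem 4.** *Let $C<R<\log 2$, and let $\eta\in(0,1/2)$ satisfy $R+H_b(\eta)<\log2$. Consider lists of at most $2I$ points of $\{\pm1\}^d$ computed from $X$. Call a key found if it is within Hamming distance $\eta d$ of the list.*

1. *If $\tau>\tau^\star(R)$, some list finds an expected fraction $1-e^{-cd}$ of the keys. It uses only $u_1,\dots,u_N$.*
2. *If $\tau<\tau^\star(R)$, every list finds an expected fraction at most $e^{-cd}$.*

In this sense, learning a spherical Gaussian mixture with $e^{Rd}$ random $\pm1$ centers above Shannon capacity takes $\exp\{(R+\tau^\star(R)+o(1))d\}$ samples.

## 5 Conclusion and Discussion

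With noisy keys, the capacity of a measure-valued memory is the explicit function $\inf_{s>0}(\tau+\psi(s))/s$ of the token exponent $\tau$. Softmax attention reaches it. At high loads it must do so by cancellation, since no attention pattern can concentrate on the relevant document.

The results have limitations. The keys are binary and random, the query is exact, and the channel is known. The attention weights are constructed, and we do not show that gradient descent finds them. The threshold is exact at the level of exponents, and the case $\tau=\tau^\star(R)$ is left open. Proposition 1 does not cover heads whose values depend on the noisy key. Asymmetric channels and noisy queries are natural next cases.

## Appendix A. Preliminaries

By the symmetry of $Q$, the law of $L_v(u)$ under $\kappa_v$ does not depend on $v$. Also, if $u\sim\kappa_v$, then $q\odot u\sim\kappa_{q\odot v}$. We abbreviate $L=L_{\mathbf 1}$, and note that $\mathbb E_vL_v(u)=1$ for every $u$.

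Under $\kappa_{\mathbf 1}$, $\log L$ is a sum of $d$ i.i.d. variables with cumulant generating function $\psi_0$. The function $\tau_{\rm sel}$ is finite and continuous on $(0,R_\infty)$, and Cramér's theorem gives
$$\kappa_{\mathbf 1}(L>e^{xd})=\exp\{-d(\tau_{\rm sel}(x)+o(1))\},\qquad 0<x<R_\infty. \tag{1}$$

**Lemma 1 (Shape of the threshold).** *We have $C<R_1\le R_2<\log2$ and $R_1<R_\infty$, and the table in Section 4 holds. If $R\le R_1$, then $\tau^\star(R)=\tau_{\rm sel}(R)$. If $R>R_1$, then*
$$\tau^\star(R)=R-H_b(\theta_R)+\theta_R\log(1/\lambda),\qquad \theta_R=\max\Big\{\frac{\lambda}{1+\lambda},\,H_b^{-1}(R)\Big\}<\frac12, \tag{2}$$
*and some $s>1$ satisfies $sR-\psi_0(s)>\tau^\star(R)$.*

*Proof.* Since $0<\lambda<1$, the variable $\log(1+u)$ is not constant under $(1+u)Q$. So $\psi_0$ is strictly convex and $C<R_1<R_\infty$.

Let $s>1$ and $r\in[0,1]$. The first step below is the scalar inequality of Clarkson (1936):
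$$\tfrac12\big[(1+r)^{1+s}+(1-r)^{1+s}\big]\le\big(1+r^{1+1/s}\big)^s\le\big(1+r^{2/s}\big)^s .$$
The second step is strict for $0<r<1$. The function $y\mapsto(1+y^{1/s})^s$ is strictly concave, because its derivative is $(1+y^{-1/s})^{s-1}$. Put $r=|u|$ and apply Jensen's inequality. Either $|u|$ is nonconstant or it is a constant in $(0,1)$, so
$$\psi_0(s)<\psi(s)\qquad(s>1). \tag{3}$$

For $s>1$ we have $\psi'(s)=H_b(\theta)$ with $\theta=\lambda^{1/s}/(1+\lambda^{1/s})$. This increases from $R_2$ to $\log2$. By (3) and $\psi_0(1)=\psi(1)$, we get $R_1\le R_2$, so $\psi$ is convex. The maximizer $s^\star$ of $sR-\psi(s)$ is therefore as follows.

- If $R\le R_1$, then $s^\star\le1$, and it also maximizes $sR-\psi_0(s)$. If $R\le C$, then $s^\star=0$.
- If $R_1\le R\le R_2$, then $s^\star=1$ and the value is $R-\log(1+\lambda)$.
- If $R>R_2$, then $H_b(\theta)=R$ at $s^\star$, and the value is $\theta\log(1/\lambda)$.

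The last two values equal (2). The final claim follows from (3) when $s^\star>1$, and from $R>\psi_0'(1)$ when $s^\star=1$. ∎

**Lemma 2 (The background is rarely small).** *Let $\tau<\tau_{\rm sel}(R)$. There is $\gamma>0$ such that, with $A=e^{(R-\gamma)d}$ and with $u\sim Q^{\otimes d}$ independent of $v_2,\dots,v_I$,*
$$m\,\kappa_{\mathbf 1}(L>A)\le e^{-\gamma d},\qquad m\,\mathbb P\Big(\sum_{i\ge2}L_{v_i}(u)<\frac I8\Big)\le e^{-\gamma d}.$$

*Proof.* Choose $s,\gamma>0$ with $s(R-\gamma)-\psi_0(s)>\tau+\gamma$. Markov's inequality gives
$$\kappa_{\mathbf 1}(L>A)\le A^{-s}e^{d\psi_0(s)}=o(e^{-\gamma d}/m).$$

Let $a(u)=\mathbb E_v[L_v(u)\mathbb 1\{L_v(u)>A\}]$. Its mean is $\kappa_{\mathbf 1}(L>A)$, so $\mathbb P(a(u)>1/2)\le2\kappa_{\mathbf 1}(L>A)$.

Fix $u$ with $a(u)\le1/2$. The variables $L_{v_i}(u)\mathbb 1\{L_{v_i}(u)\le A\}$, $i\ge2$, are independent and lie in $[0,A]$. Their sum has mean at least $(I-1)/2\ge I/4$. By the Chernoff bound, it falls below $I/8$ with probability at most $\exp(-I/(32A))$, which is doubly exponentially small. ∎

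## Appendix B. Estimation Error Analysis (Upper Bound)

We construct a kernel, bound the error of the resulting weighted sum, and realize that sum by attention. Throughout this appendix, $\tau>\tau^\star(R)$.

### B.1 Step 1: The recall kernel

**Lemma 3.** *There are functions $g,\tilde g$ on $[-1,1]^d$ and a number $\epsilon=e^{-cd}$ with the following properties, where $\phi(v)=\mathbb E_Q[\tilde gL_v]$ and $w(v)=\mathbb E_Q[\tilde g^2L_v]$.*

- **(K1)** $|\phi(\mathbf 1)-1|\le\epsilon$ *and* $|\phi|\le2$.
- **(K2)** $I\,|\mathbb E_v\phi|\le\epsilon$ *and* $I\,\mathbb E_v\phi^2\le\epsilon$.
- **(K3)** *Each of* $\sup|\tilde g|$, $\max w$ *and* $I\,\mathbb E_vw$ *is at most* $\epsilon m$.
- **(K4)** $m\,\kappa_{\mathbf 1}(g\ne\tilde g)+N\,Q^{\otimes d}(g\ne\tilde g)\le\epsilon$.
- **(K5)** $g(u)=\sum_{a=1}^Hc_a\prod_l(1+\zeta_au_l)^{\beta_a}$, *with* $H=O(d)$, $|c_a|\le e^{O(d)}$, $0\le\beta_a=O(1)$ *and* $0\le\zeta_a\le1-c$.

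*If $R>C$ and $\eta>0$ is given, we can also require:*

- **(K6)** $|\phi(v)|\le\epsilon$ *whenever $v$ is at Hamming distance more than $\eta d$ from both $\mathbf 1$ and $-\mathbf 1$.*

*Proof for $R>R_1$.* Take $s>1$ from Lemma 1. By (2) and continuity, there is $\theta\in(\theta_R,1/2)$ with
$$\tau':=R-H_b(\theta)+\theta\log(1/\lambda)<\min\{\tau,\ sR-\psi_0(s)\}.$$
Note that $H_b(\theta)>R$. Let $k=\lfloor\theta d\rfloor$ and $D=\binom dk$, and define
$$P_k(u)=\sum_{|S|=k}u^S,\qquad g=\frac{P_k}{\lambda^kD}.$$

Under $Q^{\otimes d}$ the monomials $u^S$ are orthogonal, with $\mathbb E_Q(u^S)^2=\lambda^{|S|}$. Also $L_v=\sum_Sv^Su^S$. Hence $\phi_0(v):=\mathbb E_Q[gL_v]=P_k(v)/D$, and
$$\phi_0(\mathbf 1)=1,\qquad|\phi_0|\le1,\qquad\mathbb E_v\phi_0=0,\qquad\mathbb E_v\phi_0^2=\frac1D,\qquad I\,\mathbb E_Qg^2=e^{d(\tau'+o(1))}.$$
Since $s>1$, we have $\mathbb E_Q[L^2\mathbb 1\{L>I\}]\le I^{1-s}e^{d\psi_0(s)}$. By the choice of $\theta$, there is therefore $\delta=e^{-cd}$ such that
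$$\frac ID\le\delta^3,\qquad \frac{I\,\mathbb E_Qg^2}{m}\le\delta^3,\qquad \Big(\mathbb E_Qg^2\cdot\mathbb E_Q[L^2\mathbb 1\{L>I\}]\Big)^{1/2}\le\delta^3. \tag{4}$$

Put $\tilde g=g\,\mathbb 1\{|g|\le\delta m\}$ and $\Delta(v)=\mathbb E_Q[|g-\tilde g|L_v]$. We have $|g-\tilde g|\le g^2/(\delta m)$. Split each expectation according to whether $L_v\le I$, and use Cauchy–Schwarz on the part where $L_v>I$. By (4), for every $v$,
$$\Delta(v)\le\frac{I\,\mathbb E_Qg^2}{\delta m}+\delta^3\le2\delta^2,\qquad w(v)\le I\,\mathbb E_Qg^2+\delta m\cdot\delta^3\le2\delta^3m .$$
Since $\mathbb E_vL_v=1$, we also have $I\,\mathbb E_v\Delta\le\delta^2$ and $I\,\mathbb E_vw\le\delta^3m$.

Take $\epsilon=3\delta$. These bounds give (K3). They give (K1) and (K2) because $|\phi-\phi_0|\le\Delta$. The left side of (K4) is at most $(\Delta(\mathbf 1)+I\,\mathbb E_v\Delta)/\delta\le3\delta$.

For (K5), $P_k(u)$ is the coefficient of $\zeta^k$ in $\prod_l(1+\zeta u_l)$. Use Lagrange interpolation at the nodes $\zeta_a=a/(2d)$, $a=0,\dots,d$. Each coefficient of the $a$-th Lagrange polynomial has modulus at most
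$$\frac{(3/2)^d(2d)^d}{a!\,(d-a)!}\le(6e)^d .$$

For (K6), let $v$ have $j$ negative entries. Apply Cauchy's estimate to $(1+\zeta)^{d-j}(1-\zeta)^j$ on the circle $|\zeta|=y:=k/(d-k)$. On this circle $|1-\zeta^2|\le1+y^2$, and $y^{-k}(1+y)^d=e^{dH_b(k/d)}\le(d+1)D$. Thus
$$|\phi_0(v)|\le(d+1)\Big(\frac{1+y^2}{(1+y)^2}\Big)^{\min\{j,\,d-j\}}.$$
This proves (K6), after decreasing the constant in $\epsilon$.

*Proof for $R\le R_1$.* Choose $\gamma>0$ with $R+3\gamma<R_\infty$ and $\tau_{\rm sel}(R+3\gamma)<\tau$. Put
$$\zeta=\frac{R+2\gamma}{R+3\gamma},\qquad Y(u)=\prod_l(1+\zeta u_l)^{1/d}\in(0,2).$$
Let $G(y)$ be the probability that a $\mathrm{Binomial}(M,y/2)$ variable is at least $Me^{R+3\gamma/2}/2$. This is an increasing function from $[0,2]$ to $[0,1]$. It is a polynomial of degree at most $M$, with coefficients bounded by $3^M$. By Hoeffding's inequality, some $M=O(d)$ gives
$$G(y)\le N^{-2}\ \text{ for }y\le e^{R+\gamma},\qquad G(y)\ge\tfrac12\ \text{ for }y\ge e^{R+2\gamma}.$$
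Set $Z=\mathbb E_Q[G(Y)L]$ and $g=\tilde g=G(Y)/Z$.

Concavity of the logarithm gives $Y^d\ge L^\zeta$. By (1),
$$Z\ge\tfrac12\,\kappa_{\mathbf 1}\big(L>e^{(R+3\gamma)d}\big)=\exp\{-d(\tau_{\rm sel}(R+3\gamma)+o(1))\}\ge e^{cd}/m. \tag{5}$$
So $0\le g\le e^{-cd}m$. Property (K4) is trivial, and (K5) follows by expanding $G$.

The laws $(1+xu)Q$ increase stochastically in $x\in[-1,1]$, because $\mathbb E_Q[uf(u)]\ge0$ for increasing $f$. Since $g$ increases in each coordinate,
$$0\le\phi\le\phi(\mathbf 1)=1,\qquad \mathbb E_Q[gY^d]\le1 .$$
Splitting at $Y=e^{R+\gamma}$ now gives
$$I\,\mathbb E_v\phi=I\,\mathbb E_Qg\le\frac{I}{N^2Z}+Ie^{-(R+\gamma)d}\le e^{-cd}.$$
Together with $\phi^2\le\phi$ and $w\le\phi/Z$, this proves (K1)–(K3).

For (K6), let $s\in(0,1]$ solve $\psi_0'(s)=R$, and put $M_\pm=\mathbb E_Q[(1\pm u)(1+\zeta u)^s]$. If $v$ has more than $\eta d$ negative entries, Markov's inequality for $Y^{sd}$ gives
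$$\phi(v)\le Z^{-1}\Big(N^{-2}+e^{-sRd}M_+^d\,(M_-/M_+)^{\eta d}\Big).$$
As $\gamma\to0$, both $sR-\log M_+$ and $\tau_{\rm sel}(R+3\gamma)$ tend to $\tau_{\rm sel}(R)$. The ratio $M_-/M_+$ tends to a limit below one, since $\mathbb E_Q[u(1+u)^s]>0$. By (5), property (K6) holds for small $\gamma$. ∎

### B.2 Step 2: Error of the weighted sum

For a function $e$ with $|e|\le B$, let
$$T_e(q)=\frac1m\sum_{t=1}^Ng(q\odot u_t)\,e(z_t),$$
and define $\tilde T_e$ in the same way with $\tilde g$.

**Lemma 4.** *For any fixed contents and $q=v_1$,*
$$\mathbb E\Big(\tilde T_e(q)-\int e\,d\mu_1\Big)^2=O(\epsilon),\qquad\mathbb P\big(T_e(q)\ne\tilde T_e(q)\big)\le\epsilon .$$

*Proof.* Given the keys, the tokens are i.i.d., so
$$\mathbb E[\tilde T_e\mid\text{keys}]=\sum_i\phi(q\odot v_i)\int e\,d\mu_i,\qquad\operatorname{Var}(\tilde T_e\mid\text{keys})\le\frac{B^2}m\sum_iw(q\odot v_i). \tag{6}$$
We have $q\odot v_1=\mathbf 1$, and the other vectors $q\odot v_i$ are i.i.d. uniform. By (K3), the expected conditional variance is at most $2B^2\epsilon$.

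In the conditional mean, the term $i=1$ is within $B\epsilon$ of $\int e\,d\mu_1$ by (K1). By (K2), the sum of the other terms has second moment at most
$$B^2\big(I\,\mathbb E_v\phi^2+(I\,\mathbb E_v\phi)^2\big)\le2B^2\epsilon .$$
Finally, (K4) bounds the expected number of tokens on which $g$ and $\tilde g$ differ. ∎

### B.3 Step 3: The attention layer

*Proof of Theorem 1.* Let $J=\lceil(Bd)^{1/\alpha}\rceil$, and let $\hat b_j$ be $T_{e_j}(q)$ clipped to $[-B,B]$. By Lemma 4 and Assumption 2, the squared error is $O(J\epsilon)+Be^{-d}\le e^{-cd}$.

It remains to compute these numbers by attention. For each term of (K5), use one head with $\mathsf q_a(q)=(q,1)$ and
$$\mathsf k_a(u,z)=\beta_a\Big(\operatorname{artanh}(\zeta_au_1),\dots,\operatorname{artanh}(\zeta_au_d),\ \tfrac12\sum_l\log(1-\zeta_a^2u_l^2)\Big),$$
$$\mathsf v_a(u,z)=(e_1(z),\dots,e_J(z),0).$$
Give the query token the key $0$ and the value $(0,\dots,0,1)$.

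For $q_l=\pm1$ we have $\log(1+q_lx)=q_l\operatorname{artanh}x+\frac12\log(1-x^2)$. Token $t$ therefore has unnormalized weight $W_{a,t}=\prod_l(1+\zeta_aq_lu_{t,l})^{\beta_a}$, and the head returns
$$\frac{\big(\sum_tW_{a,t}e_1(z_t),\ \dots,\ \sum_tW_{a,t}e_J(z_t),\ 1\big)}{1+\sum_tW_{a,t}} .$$
Divide by the last coordinate and sum over the heads with coefficients $c_a/m$. The result is exactly $(T_{e_j}(q))_{j\le J}$.

The last coordinate is at least $e^{-O(d)}$, and all coefficients are $e^{O(d)}$. So both tokenwise maps are continuous on compact sets, and it suffices to approximate them to accuracy $e^{-Kd}$ for a large constant $K$. ReLU networks can do this. ∎

### B.4 Step 4: Learning the predictor

We use Theorem 11.3 of Györfi et al. (2002). Suppose the regression function $f^\ast$ is bounded by one and the conditional variance is bounded. Then least squares over a $K$-dimensional linear space, truncated to $[-1,1]$, has expected squared $L^2$ error at most $O(K\log(en)/n)+8\inf_f\|f-f^\ast\|^2$.

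*Proof of Corollary 1, part 1.* Let $J'=\min\{J,\lfloor c(\log n)^{1/(\alpha+1)}\rfloor\}$ and $\delta^2=Be^{-J'^\alpha/B}$. The function
$$\bar F(b)=\inf_{\mu\in\mathcal M}\big\{\tilde F^\star(\mu)+\|b-b_{1:J'}(\mu)\|_2\big\}$$
is $1$-Lipschitz and satisfies $|\bar F(b_{1:J'}(\mu))-\tilde F^\star(\mu)|\le2\delta$.

Triangulate $[-B,B]^{J'}$ on a grid of mesh $\delta/\sqrt{J'}$. The hat functions are ReLU networks. For small $c$, there are $K=\exp(O(J'^{\alpha+1}))\le\sqrt n$ of them. Their span contains a function $f$ within $\delta$ of $\bar F$, so
$$\mathbb E\big(f(\hat b_{1:J'})-\tilde F^\star(\mu_1)\big)^2=O(\delta^2+e^{-cd}).$$

Regress $y$ on $\hat b_{1:J'}$ over this span. The regression function is $f^\ast=\mathbb E[\tilde F^\star(\mu_1)\mid\hat b_{1:J'}]$. By orthogonality, the last display bounds both $\|f-f^\ast\|^2$ and $\mathbb E(f^\ast-\tilde F^\star(\mu_1))^2$. The risk is therefore $O(n^{-1/2}\log(en)+\delta^2+e^{-cd})$, which is the stated bound. ∎

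## Appendix C. Minimax Lower Bound

Assume $\tau<\tau^\star(R)$, and fix $s>0$ with $\tau<sR-\psi(s)$.

### C.1 Step 1: Reduction to the information in the whole memory

Let $\mathcal D=(v_i,\mu_i)_{i\le I}$. Since all keys and contents are independent,
$$\sum_i\mathrm{MI}(\mu_i;X,v_{1:I})\le\mathrm{MI}(\mu_{1:I};X\mid v_{1:I})\le\mathrm{MI}(\mathcal D;X),\qquad\sum_i\mathrm{MI}(v_i;X)\le\mathrm{MI}(\mathcal D;X).$$
The terms of each sum are equal by symmetry. Theorem 2 therefore follows from
$$\mathrm{MI}(\mathcal D;X)\le Ie^{-cd}. \tag{7}$$

Given $\mathcal D$, a token has density $f(u,z)=I^{-1}\sum_iL_{v_i}(u)p_i(z)$ with respect to $Q^{\otimes d}\otimes\rho$. Let $U$ be a function of $\mathcal D$ taking at most $K$ values, and let $f_U$ be a probability density determined by $U$. We use the two-part bound of Yang and Barron (1999):
$$\mathrm{MI}(\mathcal D;X)=\mathrm{MI}(U;X)+\mathrm{MI}(\mathcal D;X\mid U)\le\log K+N\,\mathbb E\,\mathrm{KL}(f\,\|\,f_U). \tag{8}$$

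### C.2 Step 2-1: The case $s\le1$

Take $U$ constant and $f_U=\bar p:=\mathbb Ep_1$. Use symmetry among the documents, and then Jensen's inequality over documents $2,\dots,I$:
$$\mathbb E\,\mathrm{KL}(f\|\bar p)=\mathbb E\int L_{v_1}p_1\log\frac f{\bar p}\le\mathbb E\int L_{v_1}p_1\log\Big(1+\frac{L_{v_1}p_1}{I\bar p}\Big)\le\frac{B^{2s}}s\,I^{-s}e^{d\psi_0(s)}.$$
The last step uses $p_1/\bar p\le B^2$ and $\log(1+x)\le x^s/s$. Since $N=mI$ and $\tau<sR-\psi_0(s)$, the bound (8) gives (7).

### C.3 Step 2-2: The case $s>1$

Here $U$ records the visible modes. Since $\min\{1,x\}\le x^{1/s}$,
$$\mathcal N(m)\le m^{1/s}(1+\lambda^{1/s})^d\le2e^{d(\tau+\psi(s))/s}\le Ie^{-cd}. \tag{9}$$
Let $\Gamma=\{S:m\lambda^{|S|}\ge1\}$. It contains $\emptyset$ and has at most $\mathcal N(m)$ elements. Expand
$$f=\sum_{S,j}a_{S,j}\,u^Se_j(z),\qquad a_{S,j}=\frac1I\sum_iv_i^S\,b_j(\mu_i)\in[-B,B].$$

Choose $J=O(d^{1/\alpha})$ so that the tail in Assumption 2 is at most $(N2^d)^{-1}$. Let $U$ list the coefficients with $S\in\Gamma$ and $j\le J$, rounded to multiples of $(NJ2^d)^{-1/2}$. Then
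$$\log K=O\big(dJ\,\mathcal N(m)\big). \tag{10}$$
Let $\tilde f$ be the function with these rounded coefficients and no others.

*Error in $L^2$.* Rounding contributes at most $1/N$ to $\|f-\tilde f\|_2^2$. So do the terms with $S\in\Gamma$ and $j>J$, by convexity. For $S\notin\Gamma$, the $v_i^S$ are independent uniform signs, and hence $\mathbb E\sum_ja_{S,j}^2=\mathbb E\|p_1\|_2^2/I\le B/I$. Therefore
$$N\,\mathbb E\|f-\tilde f\|_2^2\le2+B\sum_{S\notin\Gamma}m\lambda^{|S|}\le2+B\,\mathcal N(m). \tag{11}$$

*From $L^2$ to relative entropy.* Put $c_0=1/(8B)$, $\hat f=\max\{\tilde f,c_0\}$ and $f_U=\hat f/\int\hat f$. Applying $\log x\le x-1$ twice gives
$$\mathrm{KL}(f\|f_U)\le\int\Big(f\log\frac f{\hat f}-f+\hat f\Big)\le\int\frac{(f-\hat f)^2}{\hat f}.$$
Pointwise, $(f-\hat f)^2\le(f-\tilde f)^2+c_0^2\,\mathbb 1\{f<c_0\}$. Since $p_i\ge1/B$, the event $f<c_0$ forces $\sum_{i\ge2}L_{v_i}(u)<I/8$. Lemma 1 gives $\tau<\tau^\star(R)\le\tau_{\rm sel}(R)$, so Lemma 2 applies:
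$$N\,\mathbb E\,\mathrm{KL}(f\|f_U)\le8B\,N\,\mathbb E\|f-\tilde f\|_2^2+Ie^{-\gamma d}. \tag{12}$$
Substituting (9)–(12) into (8) proves (7), and with it Theorem 2. ∎

*Proof of Corollary 1, part 2.* Condition on the training data, which are independent of the test context, and clip the predictor to $[-1,1]$. By Theorem 2 and Pinsker's inequality, the joint law of $\mu_1$ and $(X,q)$ is within $e^{-cd}$ in total variation of the product of its marginals. Under the product law, the risk is at least $\operatorname{Var}\tilde F^\star(\mu_1)$. ∎

## Appendix D. Selection, Heads and Key Recovery

### D.1 Proof of Theorem 3

Let $\tau<\tau_{\rm sel}(R)$, and take $\gamma$ and $A$ from Lemma 2. Given $(\mathcal D,X)$, token $t$ comes from document 1 with probability
$$\pi_t=\frac{L_{v_1}(u_t)\,p_1(z_t)}{\sum_iL_{v_i}(u_t)\,p_i(z_t)} .$$
Put $\delta=8B^2e^{-\gamma d}$. For selection weights $\omega_t$, the expected weight on document 1 is
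$$\mathbb E\sum_t\omega_t\pi_t\le\delta+\mathbb E\sum_t\pi_t\mathbb 1\{\pi_t>\delta\}=\delta+m\,\mathbb P(\pi_t>\delta\mid\text{token $t$ is from document 1}).$$
The noisy key $u$ of such a token has law $Q^{\otimes d}$ and is independent of $v_2,\dots,v_I$. If $\pi_t>\delta$, then either $L_{v_1}(u)>A$ or $\sum_{i\ge2}L_{v_i}(u)<I/8$. By Lemma 2, the expected weight is at most $\delta+2e^{-\gamma d}$.

Now let $R<R_\infty$ and $\tau>\tau_{\rm sel}(R)$. Choose $x\in(R,R_\infty)$ with $\tau_{\rm sel}(x)<\tau$, and weight uniformly the tokens with $L_q(u_t)>e^{xd}$. Put $Z=\kappa_{\mathbf 1}(L>e^{xd})$. The number of these tokens from document 1 is binomial with mean $mZ$, which tends to infinity by (1). The expected number from other documents is at most $Ne^{-xd}Z=o(mZ)$. The expected weight on document 1 is thus $1-o(1)$.

The comparison of the two thresholds is part of Lemma 1. ∎

### D.2 Proof of Proposition 1

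On $\{\pm r\}^d$, the kernel $\exp(\beta\sum_lu_l)$ is proportional to $\prod_l(1+Tu_l/r)$, where $T=\tanh(\beta r)$. Its response to a key with $j$ negative entries is proportional to $y^j$, where
$$y=\frac{1-rT}{1+rT}\ge y_0:=\frac{1-r}{1+r}.$$
So $\phi$ depends only on $j$, through $\phi_j=\sum_{a\le H}c_a'y_a^j$. We may take the $y_a\ge y_0$ to be distinct.

Let $\theta=y_0^2/(1+y_0^2)$ and $k=\lceil\theta d\rceil$. Let $\sum_{i<H}A_ix^i$ be the polynomial that interpolates $x^k$ at the nodes $1/y_a$. Then $\phi_0=\sum_{i<H}A_i\phi_{k-i}$.

In Newton's form of this polynomial, the $i$-th divided difference is at most $\binom ki y_0^{-(k-i)}$. The absolute coefficients of the $i$-th nodal product sum to at most $(2/y_0)^i$. Hence
$$|\phi_0|\le y_0^{-k}\Big(\sum_{i<H}\binom ki2^i\Big)\max_{k-H<j\le k}|\phi_j|.$$

Let $H\le\eta d$, and write $o_\eta(1)$ for terms that vanish as $d\to\infty$ and then $\eta\to0$. The sum in parentheses is $e^{o_\eta(1)d}$. For each $j$ in the range, the number of other keys at distance $j$ from $q$ is binomial with mean
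$$\exp\{d(R-\log2+H_b(\theta)+o_\eta(1))\}.$$
We have $H_b(\theta)+2\theta\log y_0=\log(1+y_0^2)$, and the hypothesis on $R$ reads $R>\log2-\log(1+y_0^2)$. So for small $\eta$ these means are exponentially large, and with probability $1-o(1)$ every count is at least half its mean. On this event, which does not depend on the kernel,
$$\sum_{i\ge2}\phi(q\odot v_i)^2\ge\phi_0^2\,\exp\{d(R-\log2+\log(1+y_0^2)-o_\eta(1))\}.$$
The exponent is positive for small $\eta$. ∎

### D.3 Proof of Theorem 4

*Part 2.* If $v_1$ were independent of $X$, it would be found with probability at most $2Ie^{dH_b(\eta)}2^{-d}\le e^{-cd}$. By Theorem 2 and Pinsker's inequality, the true probability differs from this by at most $e^{-cd}$.

*Part 1.* Apply Lemma 3 with $\eta/2$ in (K6). For every $q\in\{\pm1\}^d$, let
$$\tilde T(q)=\frac1m\sum_t\tilde g(q\odot u_t),\qquad W=\{q:\tilde T(q)>1/2\}.$$
Lemma 4 with $e\equiv1$ shows that $v_1\in W$ with probability $1-O(\epsilon)$.

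Fix $q$, and call $v_i$ *far* if its distance from both $q$ and $-q$ exceeds $\eta d/2$. Consider the sums
$$S_1=\sum_i\phi(q\odot v_i)\,\mathbb 1\{v_i\text{ far}\},\qquad S_2=\frac1m\sum_iw(q\odot v_i).$$
By (K6) and (K3), each has i.i.d. summands bounded by $\epsilon$. By (K1) and (K2),
$$\operatorname{Var}S_1\le\epsilon,\qquad|\mathbb ES_1|\le\epsilon+4Ie^{dH_b(\eta/2)}2^{-d}=o(1).$$
The summands of $S_2$ are nonnegative, and $\mathbb ES_2\le\epsilon$. By Bernstein's inequality, $S_1\le1/4$ and $S_2\le\sqrt\epsilon$ except with probability $\exp(-\Omega(\epsilon^{-1/2}))$.

Condition on keys that satisfy these two bounds and are all far. As in (6), $\tilde T(q)$ has mean $S_1$ and variance at most $S_2$. Its summands are independent and bounded by $\epsilon$. Bernstein's inequality again gives $\mathbb P(q\in W)\le\exp(-\Omega(\epsilon^{-1/2}))$.

These probabilities are doubly exponentially small in $d$, so we may take a union bound over all $2^d$ points $q$. With probability at least $1-\epsilon$, the set $W$ lies in the $2I$ balls of radius $\eta d/2$ around the points $\pm v_i$.

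Output a maximal subset of $W$ whose pairwise distances exceed $\eta d$, truncated to $2I$ points if necessary. On the event above, each ball contains at most one point of this subset, so nothing is truncated. By maximality, every point of $W$ is within $\eta d$ of the list. Hence $v_1$ is found with probability $1-O(\epsilon)$. By symmetry, this probability is the expected fraction of keys found. ∎
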